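# Quadratic Lower Bounds for (Near)-Gathering with Limited Visibility: Tame Protocols, Continuous Protocols, and Inaccurate Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic, oblivious, disoriented robots in $\mathbb R^d$ whose viewing range is less than twice their connectivity range. They can gather in $O(\Delta^2)$ synchronous rounds, where $\Delta$ is the initial diameter. Castenow et al. showed that this is optimal if robots stay inside their local convex hulls, and conjectured that it is optimal in general. We prove $\Omega(\Delta^2)$ bounds for Gathering and Near-Gathering that allow robots to leave these hulls. We assume a bounded step length, which is no restriction when the two ranges coincide.

For exact robots, we prove the conjecture in every dimension $d\ge4$ for all *tame* protocols. These include every protocol that a real RAM computes in time bounded in terms of the number of visible robots. When the ranges coincide, we also prove it for invariant protocols that are continuous ($d\ge3$), or continuous and locally Lipschitz away from collinear views ($d=2$).

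In the plane, we prove the bound for *every* protocol once the robots are slightly inaccurate. For an arbitrarily small constant $\varepsilon>0$, local coordinate systems may be distorted by a factor $1+\varepsilon$, and moves may be stopped within their last $\varepsilon$-fraction. A new protocol gathers such robots in $O(\Delta^2)$ rounds, so this bound is tight.

## 1 Introduction

Picture a ring of robots so large that it looks almost straight to each of its members. The robots must solve Gathering (meet in one point) or Near-Gathering (reach distinct, mutually visible positions without collisions). If the ring has diameter $\Delta$, each robot lies only $O(1/\Delta)$ away from the segment between its two neighbors. Robots that never cross this segment need $\Omega(\Delta^2)$ rounds.

Yet the slight bend tells each robot where the center is, and constant-length steps in that direction shrink a perfect ring in linear time. Castenow, Harbig, Jung, Kling, Knollmann, and Meyer auf der Heide [4] asked whether such boldness can pay off in general. They observed that it does badly on an *alternating star*, a ring with a zigzag, and conjectured that every protocol needs $\Omega(\Delta^2)$ rounds. We turn their observation into a lower bound method: a protocol that is fast on perfect rings keeps some perturbation of the ring alive, and this perturbation hides the center.

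**Robot Model.** We use the $\mathcal{OBLOT}$ model [12] as in [4]. Robots are anonymous, deterministic points without persistent memory. They see other robots up to a constant distance and know neither their number $n$ nor $\Delta$. Their local coordinate systems may be rotated and reflected anew in every round. Unless stated otherwise, all robots act in every round ($\mathcal F$SYNC).

**Results in a Nutshell.** Let the viewing range be less than twice the connectivity range, and let steps be bounded. In the exact model of [4], no bounded-time real RAM protocol is subquadratic in four or more dimensions. For invariant protocols and equal ranges, continuity assumptions give the same bound in dimensions two and three. With arbitrarily small sensing and motion errors, no further assumption on the protocol is needed, and planar Gathering takes $\Theta(\Delta^2)$ rounds.

### 1.1 Related Work

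**Runtimes.** The Go-To-The-Center protocol of Ando et al. [1] gathers in $O(n+\Delta^2)$ rounds in two and three dimensions, and it is quadratic on regular polygons [9, 3]. The $\lambda$-contracting protocols of [4] achieve $O(\Delta^2)$ in every dimension. With a slightly larger viewing range, they also yield Near-Gathering in $O(\Delta^2)$ semi-synchronous epochs. Linear time is possible with additional capabilities, such as a common axis [16], or lights on a grid [8] or in a closed chain [5].

**Lower Bounds.** The closest earlier result is the $\Omega(\Delta^2)$ bound of [4] for protocols whose target points lie in the local convex hulls. For protocols that never lose a visibility edge, a bound quadratic in the diameter of the visibility *graph* is known when that diameter is $\Theta(\sqrt{\log n})$; see the discussion in [5]. We know of no published bound superlinear in $\Delta$ for unrestricted target points. One obstacle is that exact positions can serve as memory [10].

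For the related problem of averaging on a path, Olshevsky and Tsitsiklis [15] prove a quadratic bound for differentiable memoryless rules by linearizing at consensus. The protocols that are fast on polygons are singular at collinear views, so linearizing there does not help us.

**Inaccurate Robots.** Cohen and Peleg [7] study convergence with inaccurate sensors and moves under unlimited visibility. Kirkpatrick et al. [13] give an error-tolerant convergence protocol for limited visibility.

### 1.2 Our Contribution & Outline

We prove an $\Omega(\Delta^2)$ bound in each of the following settings. In all of them, the viewing range is less than twice the connectivity range and steps are bounded.

| Robots | Dimension | Protocols | Result |
|---|---|---|---|
| exact | $d\ge4$ | tame | Theorem 4 |
| exact, equal ranges | $d\ge3$ | invariant and continuous | Theorem 8 |
| exact, equal ranges | $d=2$ | invariant, continuous, and locally Lipschitz away from collinear views | Theorem 8 |
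| arbitrarily small errors | $d=2$ | all | Theorem 10 |
| exact sensing, non-rigid, semi-synchronous | $d\ge2$ | invariant | Theorem 12 |

**Exact Robots.** Theorem 4 shows that, from dimension four on, the $O(\Delta^2)$ bound of [4] is optimal among all protocols given by finitely many algebraic formulas and case distinctions. Such a protocol may be discontinuous and may depend on its local axes. The hard instance is a *coil*, a large circle combined with a small one whose frequency is tuned to the protocol.

**Inaccurate Robots.** Theorem 10 shows that a subquadratic planar protocol cannot tolerate any fixed relative error in sensing and motion. Theorem 11 shows that a quadratic protocol can.

Our results do not decide the conjecture for arbitrary protocols of exact robots.

**Outline.** Section 2 fixes notation and treats polygons. Sections 3 and 4 deal with exact and inaccurate robots, and Section 5 concludes. The proofs are in Appendices A to C.

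## 2 Notation

Robot $r_j$ has position $p_j\in\mathbb R^d$, where $d\ge2$. The connectivity range is $1$. The viewing range is $U=1+\tau$ for a constant $0\le\tau<1$. This covers both settings of [4], namely $\tau=0$ for Gathering and $0<\tau\le2/3$ for Near-Gathering. Initially the positions are distinct, and the graph joining robots at distance at most $1$ is connected.

**Discrete Protocols.** A *protocol* is a function $f$ that assigns a vector to each finite set $S\subset\mathbb R^d$ containing $0$. In each round of the *exact model*, an adversary gives $r_j$ an orthogonal matrix $A$, its *frame*. The robot sees
$$S=\{A^{-1}(p_k-p_j):|p_k-p_j|\le U\}$$
and moves to $p_j+Af(S)$. The protocol is *invariant* if $f(AS)=Af(S)$ for all orthogonal $A$.

**Problem Statements.** Gathering and Near-Gathering both require the diameter to drop to at most $U$. A protocol *needs $\Omega(\Delta^2)$ rounds* if there is $\kappa>0$ such that, for all large $\Delta$, some execution starts with diameter at most $\Delta$ and keeps the diameter above $U$ for $\kappa\Delta^2$ rounds. Constants may depend on the protocol and the model parameters.

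Our instances have diameter $\Theta(n)$, and consecutive admissible values of $n$ have bounded ratio. It therefore suffices to delay them for $\Omega(n^2)$ rounds. Throughout, $\alpha=2\pi/n$.

A configuration of at least two robots is *scattered* if all their distances exceed $U$. By giving all robots the same frame, the adversary keeps it scattered forever.

**Wedges.** For $w>U/2$ and $h\ge0$, the *wedge* of half-base $w$ and height $h$ is the snapshot
$$\Lambda(w,h)=\{0,\;we_1+he_2,\;-we_1+he_2\}.$$
It is *visible* if $w^2+h^2\le U^2$. We write
$$f(\Lambda(w,h))=b\,e_1+g\,e_2+\vec o,\qquad \vec o\perp e_1,e_2,\qquad o=|\vec o\,|.$$
Thus $g$ is the step towards the base. For $h>0$, the *gain* is $c=g/h$. Protocols that stay in the local convex hull have $c\le1$.

A *strip* is a set $I\times(0,h_0)$ on which $w^2+h^2<1$, where $I$ is a nonempty open subinterval of $(U/2,1)$.

Our standing *step bound* is that $|f|\le L$ on visible wedges, for an arbitrary constant $L$. For equal ranges it follows from correctness.

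**Lemma 1.** *If $\tau=0$ and $f$ solves Gathering or Near-Gathering in the exact model, then $|f|\le5$ on visible wedges.*

**Polygons.** In a regular $n$-gon of radius $R$, a robot and its two neighbors form a wedge with $w=R\sin\alpha$ and $h=w\tan(\alpha/2)$. The next lemma is the polygon argument of [9, 4], restricted to an interval of half-bases.

**Lemma 2.** *Fix $U/2<w_1<w_2<1$ and $C>0$, and let $n$ be large. Suppose that on every regular $n$-gon with $w\in[w_1,w_2]$, some frame makes a robot move by at most $Ch$ in the direction of the center. Then some execution from a connected regular $n$-gon keeps the diameter above $U$ for $\Omega(n^2)$ rounds.*

*In particular, a protocol whose gain is bounded above on some strip needs $\Omega(\Delta^2)$ rounds.*

## 3 Lower Bounds for Exact Robots

### 3.1 Tame Protocols

**Definition 3.** A protocol is *tame* if the map $(w,h)\mapsto f(\Lambda(w,h))$ on visible wedges is definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with restricted analytic functions and the exponential function.

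The main example is a real RAM program with arithmetic, roots, comparisons, and real constants (and, as usual, no rounding instruction). If its running time is bounded in terms of the number of visible robots, then on wedges it unfolds into a finite computation tree. Its output there is semialgebraic, so it is tame. The program may also use $\exp$, $\log$, inverse trigonometric functions, and sine and cosine on bounded intervals.

**Theorem 4.** *For $d\ge4$ and $0\le\tau<1$, every tame protocol with bounded steps needs $\Omega(\Delta^2)$ rounds in the exact model.*

**High-Level Description.** By Lemma 2, a fast protocol must amplify flat bends. We let the robots wind once around a large circle in two coordinates, and many times around a small circle in two others. A robot sees a single wedge and cannot tell how much of its height comes from each circle.

If the small circle is tiny, the wedges are flat, and the protocol enlarges it. If it is large compared to the step length, the protocol shrinks it. In between lies an equilibrium radius independent of $n$. Near this radius, almost all of each step is spent on the small circle, and the large radius changes by only $O(1/n)$ per round. The equilibrium need not be stable, so the remaining work is to find a start from which the execution stays near it.

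**Detailed Analysis.** Tameness enters only through the following dichotomy.

**Lemma 5.** *For a tame protocol, there is a strip on which $b,g,o$ are real-analytic and one of the following holds: $c$ is bounded above, or $c(w,h)\to\infty$ uniformly in $w$ as $h\to0$.*

Fix an integer $m\ge2$, and put $\theta=2\pi/m$ and $\mu=1-\cos\theta$. For $n$ a multiple of $m$, the *coil* with parameters $W>U/2$ and $\rho>0$ is
$$p_j=\big(Re^{\mathrm ij\alpha},\,\rho e^{\mathrm ij\theta}\big)\in\mathbb C^2\subseteq\mathbb R^d,\qquad R=W/\sin\alpha,\qquad j\in\mathbb Z/n\mathbb Z.$$
We identify congruent configurations. For $m=2$, the coil lies in $\mathbb C\times\mathbb R=\mathbb R^3$.

**Lemma 6.** *In a coil, non-consecutive robots do not see each other. Each robot forms with its predecessor and successor a wedge with*
$$w^2=W^2+\rho^2\sin^2\theta,\qquad h^2=\mu^2\rho^2+W^2\tan^2(\alpha/2).$$
*If this wedge is visible and $d\ge4$, the adversary can obtain a next configuration of the same form, with*
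$$R'=\Big|R-\frac{gW\tan(\alpha/2)}{h}+\mathrm i\,\frac{bW-o\rho\sin\theta}{w}\Big|,\qquad
\rho'=\Big|\rho-\frac{g\mu\rho}{h}+\mathrm i\,\frac{b\rho\sin\theta+oW}{w}\Big|.$$
*The same holds for $d=3$ if $m=2$ and the protocol is invariant. Uniformly on compact sets of parameters, $W'=W+O(\alpha^2)$.*

So $W$ is a slow variable, while $\rho$ follows a slightly perturbed map of an interval. For a continuous real function $\varphi$, call a nondegenerate compact interval $J$

- a *trap* if $\varphi(J)\subset\operatorname{int}J$;
- a *cover* if $J\subset\operatorname{int}\varphi(J)$.

Both survive perturbations. For covers, this is the standard nested-interval argument of one-dimensional dynamics; see [14].

**Lemma 7.** *Let $Q=[W_0-\eta,W_0+\eta]\times J$ with $\eta>0$, and let $\varphi:Q\to\mathbb R$ be continuous. Let $F_n:(W,H)\mapsto(W',H')$ be continuous maps on $Q$ such that, uniformly, $W'=W+O(n^{-2})$ and $H'\to\varphi(W,H)$.*

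*If $J$ is a trap for $\varphi(W_0,\cdot)$, then every orbit of $F_n$ starting in $\{W_0\}\times J$ stays in $Q$ for $\Omega(n^2)$ steps. If $J$ is a cover, then some such orbit does.*

The proof of Theorem 4 finds a trap or a cover near the equilibrium, unless the limit map is an involution there. This exception occurs for the most natural bold protocol, a constant step along the bisector. We handle it with an almost conserved quantity.

### 3.2 Continuous Protocols

Below dimension four there is no room to tune the frequency of the perturbation. We use a zigzag instead and replace tameness by continuity.

**Theorem 8.** *Let $\tau=0$, and let $f$ be an invariant protocol with bounded steps that is continuous on visible wedges. If $d=2$, assume also that $f$ is locally Lipschitz on visible wedges with $h>0$. Then $f$ needs $\Omega(\Delta^2)$ rounds in the exact model.*

The gain may be unbounded here. For example, the rule $g=\sqrt h$ on flat wedges is allowed, and it shrinks a regular polygon by a constant factor in $O(\Delta^{3/2})$ rounds.

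For $d\ge3$ we use coils with $m=2$. For $d=2$ we use the *alternating stars* of [4]. Here $n$ is even, $r_j$ has polar angle $j\alpha$, and the distances from the origin alternate between $x$ and $y<x$. The parameters of the star are
$$W=\tfrac12(x+y)\sin\alpha,\qquad H=x-y.$$
The wedges of the outer and inner robots are
$$(w_{\rm out},h_{\rm out})=(y\sin\alpha,\;x-y\cos\alpha),\qquad (w_{\rm in},h_{\rm in})=(x\sin\alpha,\;x\cos\alpha-y).\tag{1}$$

Let $(W,H)$ range over a compact subset of $(U/2,\infty)\times(0,\infty)$, and let $n$ be large. Both pairs in (1) equal $(W,H)+O(\alpha)$. The base of an outer robot lies towards the center, and that of an inner robot lies away from it. All consecutive robots have the same distance $\sqrt{W^2+H^2}+O(\alpha)$, and all other distances are at least $2y\sin\alpha>U$. Hence either every robot sees exactly its wedge, or the star is scattered.

In both families, the height of the zigzag follows the map $H\mapsto|H-2g(W,H)|$ in the limit. A single wedge of gain above $1$ suffices to keep the zigzag alive.

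**Lemma 9.** *Let $\varphi:[0,\infty)\to[0,M]$ be continuous, with $\varphi(0)=0$ and $\varphi(a)>a$ for some $a$. Then $\varphi$ has a cover contained in $(0,M)$ or a trap $[p,q]$ with $0<p<M$.*

## 4 Inaccurate Robots

We now drop all regularity assumptions and perturb the model instead. Let $0<\varepsilon\le1/10$ and $0<\delta\le1$. The *$(\varepsilon,\delta)$-model* differs from the exact model in two ways.

- A frame may be any linear map $A$ with $|v|/(1+\varepsilon)\le|Av|\le(1+\varepsilon)|v|$ for all $v$.
- A robot may be stopped on its way, provided it has covered both a distance of $\delta$ and a $(1-\varepsilon)$-fraction of its move.

The second rule is a weak form of the usual non-rigid moves [12], and as usual the robots do not know $\delta$. Visibility still depends on true distances. Frames preserve collinearity, so a robot detects every bend, however slight.

### 4.1 A Lower Bound for All Protocols

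**Theorem 10.** *Let $d=2$, $0\le\tau<1$, and $0<\varepsilon\le1/10$. Every protocol with bounded steps needs $\Omega(\Delta^2)$ rounds in the $(\varepsilon,\delta)$-model, for all sufficiently small $\delta>0$.*

**High-Level Description.** The adversary rounds all wedges to one half-base and to a geometric sequence of heights. If heights of gain at most $2$ occur with bounded gaps, polygons are slow.

Otherwise, a long run of heights has gain above $2$. This run is a barrier for the zigzag of an alternating star. Inside the barrier the protocol enlarges the zigzag, and the motion error prevents a jump across it. The zigzag therefore keeps constant height. The wedges of inner and outer robots then differ by only $O(1/n)$, so the adversary can show both the same snapshot, and their radial moves almost cancel.

### 4.2 A Matching Protocol

Go-To-The-Center keeps neighbors together by confining both to the disk of radius $U/2$ around their midpoint [1]. A robot with a distorted frame cannot compute this disk. Our protocol stays inside it by using constructions that commute with linear maps. Separating distant from close neighbors follows [13], and moving to the centroid of the convex hull follows [6]. Lengths are measured in units of $U$.

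**Algorithm 1** (target point for the snapshot $S$)

1. Let $M=\max_{v\in S}|v|$. If $M\le1/4$, return the centroid of $\operatorname{conv}S$.
2. Let $D=\{v\in S:|v|\ge M/2\}$. If $0\in\operatorname{conv}D$, return $0$.
3. Choose $v_1,v_2\in D$ on the two boundary rays of the cone spanned by $D$. The rays may coincide.
4. Let $\hat v_1,\hat v_2$ be the points where these rays leave $B=\operatorname{conv}(D\cup-D)$.
5. Return $(\hat v_1+\hat v_2)/16$.

**Theorem 11.** *In the planar $(\varepsilon,\delta)$-model, Algorithm 1 solves Gathering in $O(\Delta^2/\delta^2+1/\delta)$ rounds. This remains true if robots may be stopped anywhere after distance $\delta$.*

### 4.3 Semi-Synchronous Robots

In $\mathcal S$SYNC, the adversary activates a subset of the robots in each round, and each robot infinitely often. An *epoch* ends once all robots have been active. Here non-rigid moves alone slow down every invariant protocol.

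**Theorem 12.** *Let $d\ge2$ and $0\le\tau<1$. Suppose that frames are orthogonal and that robots may be stopped anywhere after distance $\delta$. If an invariant protocol with bounded steps solves Near-Gathering in $\mathcal S$SYNC for every $\delta>0$, then it needs $\Omega(\Delta^2)$ epochs.*

## 5 Conclusion & Future Work

In each setting studied here, leaving the local convex hull does not improve the quadratic worst case. Caution is slow on a polygon, and boldness sustains a perturbation that absorbs the robots' steps.

Our arguments have clear limits. For exact robots, they do not cover discontinuous protocols in dimensions two and three, or protocols that decode unboundedly many digits of a position. They also rely on each robot seeing only two others. It would be interesting to know whether Theorem 4 holds for $d=3$, and whether Theorem 10 survives randomization or a viewing range of $2$ or more.

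## A Proofs of Section 2 "Notation"

### A.1 Proof of Lemma 1

Two robots that see only each other and have opposite frames make opposite moves. If these are longer than $1$, the pair becomes scattered. Hence a robot that sees exactly one other robot moves at most $1$.

Call a configuration of three robots *split* if some robot $r$ is at distance at least $3$ from the midpoint $z$ of the other two. We claim that the adversary can keep it split forever. This is clear if it is scattered.

If $r$ sees a robot $r'$, then $r'$ is at least $2$ away from $z$, and thus at least $4$ away from the third robot. The third robot is then at least $3.5$ away from the midpoint of $r$ and $r'$. After relabeling, we may therefore assume that the two robots other than $r$ see each other. Then $r$ sees nobody. Opposite frames keep $z$ fixed, and a suitable frame ensures that $r$ does not approach $z$. This proves the claim.

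A visible wedge is itself a connected configuration. Its two ends see only the apex, so their midpoint moves at most $1$. This midpoint starts at distance $h\le1$ from the apex. A move of the apex longer than $5$ would thus split the configuration, contradicting correctness. ∎

### A.2 Proof of Lemma 2

Start with $w=w_2$. For large $n$, the side length $w_2/\cos(\alpha/2)$ is at most $1$. While $w\ge w_1$, non-consecutive robots are at least $2w_1>U$ apart. So the diameter exceeds $U$, and either the polygon is scattered or every robot sees exactly its wedge. In the first case we are done.

In the second case, choose a frame for one robot. Use the assumed frame if $w\le w_2$, and otherwise an orthogonal frame that shows $\Lambda(w,h)$. Give the other robots the copies of this frame under the rotations of the polygon. The next configuration is a regular $n$-gon, possibly translated orthogonally to its plane. Its radius is at least $R$ minus the inward component of the move.

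Hence $w$ drops by at most $L\alpha$ if $w>w_2$, and by at most $Ch\sin\alpha\le C\alpha^2$ if $w\le w_2$. Getting below $w_1$ takes at least $(w_2-w_1-L\alpha)/(C\alpha^2)=\Omega(n^2)$ rounds.

For the last claim, choose $[w_1,w_2]$ inside the interval of the strip. For large $n$, the wedges of these polygons lie in the strip. ∎

The proof applies unchanged when the assumed frame is distorted as in Section 4.

## B Proofs of Section 3 "Lower Bounds for Exact Robots"

### B.1 Proof of Lemma 5

The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition [11]; for the semialgebraic case, see [2]. We use the following consequences.

- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- Definable functions of one variable are continuous outside a finite set.
- Limits and derivatives of definable functions are definable.
- Finitely many definable functions on a strip are analytic and of constant sign on some smaller strip.

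For the last item, take the lowest open cell over some interval of the decomposition. It has the form $0<h<\zeta(w)$ with $\zeta$ continuous and positive, so it contains a strip.

Pass to a strip on which $b,g,o$ are analytic and $\partial c/\partial h$ has constant sign. If $\partial c/\partial h\ge0$, then $c(w,h)\le c(w,h_0/2)$ for $h\le h_0/2$. So $c$ is bounded above on a smaller strip.

Otherwise, as $h$ decreases to $0$, the gain increases to a limit $c_0(w)\in\mathbb R\cup\{\infty\}$. On some nondegenerate compact interval, $c_0$ is either finite and continuous, or identically $\infty$. In the first case, $c$ is bounded above there. In the second, the convergence is uniform by Dini's theorem. ∎

### B.2 Proof of Lemma 6

The first coordinates of non-consecutive robots differ by at least $2R\sin\alpha=2W>U$. At $p_0=(R,\rho)$ we have
$$\tfrac12(p_1-p_{-1})=(\mathrm iW,\;\mathrm i\rho\sin\theta)=:w\,u_1,$$
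$$\tfrac12(p_1+p_{-1})-p_0=(-W\tan(\alpha/2),\;-\mu\rho)=:h\,u_2.$$
The vectors $u_1$, $u_2$, and $u_3=(-\mathrm i\rho\sin\theta,\;\mathrm iW)/w$ are orthonormal in $\mathbb R^4$.

Every frame with $e_1\mapsto u_1$ and $e_2\mapsto u_2$ shows $r_0$ the snapshot $\Lambda(w,h)$. Among these frames, choose one, $A$, that maps $\vec o$ to $o\,u_3$. Then $r_0$ moves to
$$p_0'=p_0+b\,u_1+g\,u_2+o\,u_3.$$

Let $\Sigma$ multiply the two complex coordinates by $e^{\mathrm i\alpha}$ and $e^{\mathrm i\theta}$, and fix all further coordinates. Then $\Sigma^n$ is the identity and $p_j=\Sigma^jp_0$. Give $r_j$ the frame $\Sigma^jA$, so that it moves to $\Sigma^jp_0'$. Up to a rotation of each complex coordinate, the new configuration has the form of a coil. Its radii are the moduli of the two coordinates of $p_0'$, as stated.

An invariant protocol has $b=o=0$, by the symmetries of the wedge. For $m=2$, everything then takes place in $\mathbb C\times\mathbb R$.

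On a compact set of parameters, $h$ is bounded away from $0$ and $R=\Theta(1/\alpha)$. The number defining $R'$ has real part $R+O(\alpha)$ and bounded imaginary part. Thus $R'=R+O(\alpha)$ and $W'=W+O(\alpha^2)$. ∎

### B.3 Proof of Lemma 7

Write $J=[p,q]$. We may decrease $\eta$ and assume that $n$ is large. An orbit starting with $W=W_0$ needs $\Omega(n^2)$ steps inside $Q$ before $|W-W_0|$ can exceed $\eta$. It suffices to keep $H$ in $J$ for that long.

If $J$ is a trap, then $H'\in J$ on all of $Q$, by uniform continuity and uniform convergence.

If $J$ is a cover, there are $H_-,H_+\in J$ such that, on $Q$, $H=H_-$ implies $H'<p$ and $H=H_+$ implies $H'>q$. We construct nested closed intervals $X_t\subseteq J$ of starting values. Their orbits stay in $Q$ up to time $t$, and their $H$-coordinates at time $t$ fill exactly $J$.

Put $X_0=J$. Given $X_t$, the $H$-coordinate at time $t+1$ is continuous on $X_t$. It takes a value below $p$ and a value above $q$. Hence it maps some closed subinterval $X_{t+1}$ onto $J$. ∎

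### B.4 Proof of Theorem 4

By Lemmas 2 and 5, we may assume that $b,g,o$ are analytic on a strip $I\times(0,h_0)$, and that $c\to\infty$ there uniformly as $h\to0$.

**The limit map.** Fix $m$ for the moment. Let $\mathcal D$ be the open set of pairs $(W,\rho)\in I\times(0,\infty)$ for which $(w,\mu\rho)$ lies in the strip, where $w=(W^2+\rho^2\sin^2\theta)^{1/2}$. On $\mathcal D$, define
$$\varphi(W,\rho)=\Big|\rho-g+\mathrm i\,\frac{b\rho\sin\theta+oW}{w}\Big|,$$
with $b,g,o$ evaluated at $(w,\mu\rho)$. The function $\varphi^2$ is analytic.

On a compact subset of $\mathcal D$, the height in Lemma 6 is $h=\mu\rho+O(\alpha^2)$. For large $n$ the wedge therefore lies in the strip, and the coil is connected. Since analytic functions are locally Lipschitz, one round acts on this compact set as a continuous map with
$$W'=W+O(\alpha^2),\qquad \rho'=\varphi(W,\rho)+O(\alpha^2).\tag{2}$$
Every coil has diameter above $U$. So it suffices to find a compact subset of $\mathcal D$ in which some orbit stays for $\Omega(n^2)$ rounds.

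**An equilibrium.** Choose $W_*\in I$ and $\sigma>0$ with $(W_*^2+2\sigma^2)^{1/2}\in I$. Put $\rho_+=\sigma/\sqrt\mu$. For $0<\rho\le\rho_+$, we have
$$\rho^2\sin^2\theta\le2\mu\rho^2\le2\sigma^2,\qquad \mu\rho\le\sigma\sqrt\mu.$$
Since $\mu\to0$ as $m\to\infty$, we can fix $m$ so large that $\sigma\sqrt\mu<h_0$ and $c>L^2/(2\sigma^2)$ on $I\times(0,\sigma\sqrt\mu\,]$. Then $\{W_*\}\times(0,\rho_+]\subset\mathcal D$.

By the Cauchy–Schwarz inequality and $g=c\mu\rho$,
$$\varphi^2\le(\rho-g)^2+b^2+o^2\le\rho^2-2c\mu\rho^2+L^2.$$
Hence $\varphi(W_*,\rho_+)<\rho_+$. On the other hand, $\varphi\ge|1-c\mu|\rho$, so $\varphi(W_*,\rho)>\rho$ for all small $\rho$.

The analytic function $\varphi(W_*,\rho)^2-\rho^2$ has isolated zeros. At one of them, $\rho_*>0$, it changes sign from positive to negative. The function $\varphi$ is positive, and hence analytic, near $(W_*,\rho_*)$. Let $s=\partial_\rho\varphi(W_*,\rho_*)$.

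**Staying near the equilibrium.** If $s\ge0$, a small interval centered at $\rho_*$ is a trap for $\varphi(W_*,\cdot)$. For $s=0$ this holds because the map is a contraction there. For $s>0$ it holds because the map is increasing and moves both endpoints inwards. Lemma 7 then finishes the proof.

Let $s<0$. Then $\varphi_W=\varphi(W,\cdot)$ is strictly decreasing near $\rho_*$ for all $W$ near $W_*$. There are two cases.

*Case 1: there are points $(W,p)$ arbitrarily close to $(W_*,\rho_*)$ with $\varphi_W(\varphi_W(p))\ne p$.* Take one that is sufficiently close. Then $\varphi_W(p)\ne p$. Assume $p<\varphi_W(p)$; the other order is symmetric. For $q$ near $\varphi_W(p)$, the image of $[p,q]$ is $[\varphi_W(q),\varphi_W(p)]$.

- If $\varphi_W(\varphi_W(p))>p$, choose $q$ slightly above $\varphi_W(p)$. Then $[p,q]$ is a trap.
- If $\varphi_W(\varphi_W(p))<p$, choose $q$ slightly below $\varphi_W(p)$. Then $[p,q]$ is a cover.

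Again Lemma 7 applies.

*Case 2: $\varphi_W(\varphi_W(\rho))=\rho$ on a neighborhood of $(W_*,\rho_*)$.* Put $E(W,\rho)=\rho-\varphi(W,\rho)$. Then
$$E(W,\varphi(W,\rho))=-E(W,\rho).$$
At $(W_*,\rho_*)$ we have $E=0$ and $\partial_\rho E=1-s>0$. So $(W,E)$ are local coordinates there. For small $\eta>0$, the conditions $|W-W_*|\le\eta$ and $|E|\le\eta$ define a compact neighborhood inside this chart.

As $E$ is locally Lipschitz, (2) shows that a round starting in this neighborhood increases $|W-W_*|$ and $|E|$ by at most $O(\alpha^2)$. The orbit of $(W_*,\rho_*)$ therefore stays in it for $\Omega(n^2)$ rounds. ∎

### B.5 Proof of Lemma 9

Every cover $J$ satisfies $J\subset\operatorname{int}\varphi(J)\subseteq(0,M)$. So assume that there is no cover.

Let $z=\sup\{x:\varphi(x)>x\}$. Then $a<z\le M$ and $\varphi(z)=z$, and $\varphi(x)\le x$ for $x\ge z$. Moreover, $\varphi(x)\ge x$ on $[0,z]$. Otherwise there would be $x<x'$ with $\varphi(x)<x$ and $\varphi(x')>x'$, and $[x,x']$ would be a cover.

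Let $Z\ge z$ be the maximum of $\varphi$ on $[0,z]$, attained at $x_0$. Since $\varphi(0)=0$, we have $x_0>0$. Let $y$ be the minimum of $\varphi$ on $[z,Z]$. We claim that some $p\in(0,z)$ satisfies $\varphi(p)>p$ and $p<y$.

If $Z=z$, take $p=a$. If $Z>z$, then $x_0<z$. Were $y<x_0$, continuity would give $x_1\in(z,Z)$ with $\varphi(x_1)<x_0$. Since $\varphi(x_0)=Z>x_1$, the interval $[x_0,x_1]$ would be a cover. So $y\ge x_0$, and any $p$ slightly below $x_0$ works.

It follows that $\varphi>p$ on $[p,Z]$. Let $q_0=\inf\{x\ge Z:\varphi(x)<x\}$, which is finite. On $[Z,q_0)$ the map is the identity, so $\varphi>p$ on $[p,q_0]$. Choose $q>q_0$ with $\varphi(q)<q$, close enough to $q_0$ that $\varphi>p$ on $[p,q]$.

On $[p,z]$ we have $\varphi\le Z<q$, and on $[z,q)$ we have $\varphi(x)\le x<q$. Hence $[p,q]$ is a trap. ∎

### B.6 Proof of Theorem 8

Invariance gives $b=o=0$ and $g(w,0)=0$. By Lemma 2, we may assume that $g(W_0,a)>a$ for some $W_0\in(1/2,1)$ and $a>0$ with $W_0^2+a^2<1$.

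For $w\in(1/2,1)$, let $M(w)=\sqrt{1-w^2}$. Extend $g$ to $h>M(w)$ so that $h-2g(w,h)$ is constant in $h$ for $h\ge M(w)$. This preserves continuity and, for $d=2$, the local Lipschitz property for $h>0$. Put
$$\varphi(W,H)=|H-2g(W,H)|.$$

For $d\ge3$, use coils with $m=2$ and put $H=2\rho$. The formulas of Lemma 6 define continuous maps that satisfy
$$W'=W+O(\alpha^2),\qquad H'\to\varphi(W,H),\tag{3}$$
uniformly on compact subsets of $(1/2,1)\times(0,\infty)$.

For $d=2$, use alternating stars. All robots move radially, and the new radii are
$$x'=x-g(w_{\rm out},h_{\rm out}),\qquad y'=y+g(w_{\rm in},h_{\rm in}).$$
By (1) and the Lipschitz property, $x'+y'=x+y+O(\alpha)$. With $H'=|x'-y'|$, this gives (3) again.

In both families, consecutive robots have distance $\sqrt{W^2+H^2}+o(1)$. The execution follows the orbit of these maps until the configuration is scattered, and if that happens we are done.

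Let $M=M(W_0)$. If $\varphi(W_0,\cdot)$ exceeds $M$ anywhere, then by continuity it does so at some $H\in(0,M)$. For large $n$, the configuration $(W_0,H)$ is then connected, and it is scattered one round later.

Otherwise, Lemma 9 applies to $\varphi(W_0,\cdot)$. For a trap $[p,q]$, start at $H=p$. For a cover, start at the point given by Lemma 7. In both cases the initial $H$ is below $M$ by a fixed margin, so the initial configuration is connected for large $n$. By Lemma 7 and (3), the diameter stays above $1$ for $\Omega(n^2)$ rounds. ∎

## C Proofs of Section 4 "Inaccurate Robots"

### C.1 Proof of Theorem 10

Fix $U/2<w_1<w_0<w_2<1$ with $w_2/w_1\le\sqrt{1+\varepsilon}$. For $k\in\mathbb Z$, put $h_k=(1+\varepsilon)^{-k}$ and write
$$f(\Lambda(w_0,h_k))=(\beta_kw_0,\;c_kh_k).$$

Suppose that a robot sees a wedge with true parameters $w\in[w_1,w_2]$ and $h$, where $h$ is within a factor $1+\varepsilon$ of $h_k$. By scaling the two axes by $w/w_0$ and $h/h_k$, the adversary can show it $\Lambda(w_0,h_k)$. Its target then lies $c_kh$ towards the base and $\beta_kw$ along the base. The adversary chooses the orientation of the base.

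Call $k$ *calm* if $c_k\le2$. Fix an integer $\ell$ with $(1+\varepsilon)^\ell\ge5/\varepsilon$.

**Case 1: for all large $k$, one of $k-\ell,\dots,k$ is calm.** For a large calm $k$, let $n=\lceil\pi w_0/h_k\rceil$. On a regular $n$-gon with $w\in[w_1,w_2]$, the height $w\tan(\pi/n)$ is within a factor $1+\varepsilon$ of $h_k$. Lemma 2 with $C=2$ gives $\Omega(n^2)$ rounds. Calm indices have bounded gaps, so consecutive values of $n$ have bounded ratio. No robot is stopped in this case, and any $\delta$ will do.

**Case 2: for arbitrarily large $k$, none of $k-\ell,\dots,k$ is calm.** Fix such an index $k_*$, large enough that $a=h_{k_*}$ satisfies $w_0^2+a^2<1$. For large even $n$, start with the connected alternating star $(W,H)=(w_0,a)$.

We show that, while $W$ stays in a fixed neighborhood of $w_0$ with closure in $(w_1,w_2)$, the adversary can maintain an alternating star with $H\ge a$ and $W'=W+O(\alpha^2)$. This gives $\Omega(n^2)$ rounds. If the star is ever scattered we are done, so assume that it is not. Then $a\le H\le U$.

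*Snapshots.* Choose $k$ such that $h_k$ is within a factor $\sqrt{1+\varepsilon}$ of $H$. Only finitely many $k$ can occur, independently of $n$, so all constants below are uniform. By (1), every robot can be shown $\Lambda(w_0,h_k)$. Orient all bases counterclockwise, and write $\beta=\beta_k$ and $c=c_k$.

*Stopping points.* One of the two values $\xi\in\{1-\varepsilon/4,\;1-3\varepsilon/4\}$ satisfies
$$|1-2\xi c|\ge\varepsilon/4.\tag{4}$$
Indeed, if both failed, subtracting would give $|2c|<1$. But then $1-2\xi c>1-\xi\ge\varepsilon/4$.

Stop the outer robots after this fraction $\xi$ of their moves, and the inner robots after a fraction $\xi'$. In the radial and tangential coordinates at their old polar angles, the robots end at
$$\big(x-\xi c\,h_{\rm out},\;\xi\beta y\sin\alpha\big)\qquad\text{and}\qquad\big(y+\xi'c\,h_{\rm in},\;\xi'\beta x\sin\alpha\big).$$
Define $\xi'$ by
$$\frac{x/\xi-c\,h_{\rm out}}{y}=\frac{y/\xi'+c\,h_{\rm in}}{x}.$$
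Then both classes turn by the same angle around the origin, so they again form an alternating star. Since $x,y=\Theta(n)$ and $x-y=O(1)$, the equation gives $\xi'=\xi+O(\alpha)$. In particular, $\xi'\in[1-\varepsilon,1]$ for large $n$.

*The next star.* The new radii are $x-\xi cH+O(\alpha)$ and $y+\xi cH+O(\alpha)$. Hence
$$W'=W+O(\alpha^2),\qquad H'=|1-2\xi c|\,H+O(\alpha).$$
If $H\ge5a/\varepsilon$, then (4) gives $H'\ge5a/4-O(\alpha)\ge a$. Otherwise $h_{k_*}\le H\le h_{k_*-\ell}$, so $k$ lies in $\{k_*-\ell,\dots,k_*\}$ and $c>2$. Since $\xi\ge3/4$, we get $H'\ge2a-O(\alpha)\ge a$.

*The choice of $\delta$.* Only finitely many vectors $f(\Lambda(w_0,h_k))$ are used. Let $\delta$ be at most half the length of each nonzero one. A robot that moves covers at least $(1-\varepsilon)/(1+\varepsilon)\ge1/2$ times that length. All stops are therefore legal. ∎

### C.2 Proof of Theorem 11

We measure lengths in units of $U$, which changes $\Delta$ and $\delta$ by a factor of at most $2$. The viewing range is now $1$, and the visibility graph is initially connected.

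Call a robot *small* in a round if it returns in line 1, and *large* otherwise. Centroids, cones, convex hulls, and the points $\hat v_1,\hat v_2$ commute with invertible linear maps. So the frame affects only the test in line 1 and the membership in $D$, and we may work with true relative positions. Since $\varepsilon\le1/10$, their true lengths satisfy the following bounds.

- All neighbors of a small robot have $|v|\le0.275$.
- For a large robot, $|v|\ge1/9$ for $v\in D$, and $|v|\le0.605$ for $v\notin D$.

Moreover, $\hat v_i$ is $v_i$ times a factor in $[1,2]$. Hence all targets lie in the local convex hulls, and the global convex hull never grows. Every move has length at most $1$, so at least a $\delta$-fraction of it is executed.

**Connectivity.** We show that the target $x$ of a robot satisfies $|2x-v|\le1$ for each neighbor $v$. The point $0$ satisfies this as well, and so does the whole move. Two neighbors thus end in the disk of radius $1/2$ around their old midpoint and remain neighbors.

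For a small robot, $|2x-v|\le3\cdot0.275<1$. For a large robot with $x\ne0$, we have $2x=(\hat v_1+\hat v_2)/8$, and $B$ lies in the unit disk. Thus $|2x|\le1/4$, which settles $v\notin D$.

For $v\in D$, we show that $v-2x\in B$. This is immediate if $\hat v_1=\hat v_2$. Otherwise, $B$ is the unit ball of a norm in which $\hat v_1$ and $\hat v_2$ have length $1$. Write $v=\lambda_1\hat v_1+\lambda_2\hat v_2$ with $\lambda_1,\lambda_2\ge0$. The triangle inequality gives $|\lambda_1-\lambda_2|\le1$. For $s=(\lambda_1+\lambda_2+1)/2\ge1/2$, we therefore have
$$v-s(\hat v_1+\hat v_2)=\tfrac{1-\lambda_1+\lambda_2}{2}(-\hat v_1)+\tfrac{1+\lambda_1-\lambda_2}{2}(-\hat v_2)\in B.$$
The point $v-2x$ lies between this point and $v$, so it lies in $B$.

**Depth.** Fix a round $t$. Let $z$ and $R$ be the center and radius of the smallest enclosing circle at its start. Define $\operatorname{dep}(p)=R^2-|p-z|^2$. This function is concave, and it is nonnegative on all robots from round $t$ on. For a convex combination $p=\sum_j\lambda_jq_j$,
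$$\operatorname{dep}(p)-\sum_j\lambda_j\operatorname{dep}(q_j)=\sum_j\lambda_j|q_j-p|^2=\sum_{j<k}\lambda_j\lambda_k|q_j-q_k|^2.\tag{5}$$
Two facts hold in every round from $t$ on.

*(a) A large robot ends the round at depth at least $\delta/1728$.* If it returns in line 2, it is a convex combination of robots at distance at least $1/9$. Its depth is then at least $1/81$ by (5). Otherwise, its new position is a convex combination of its old position and the neighbors $v_1,v_2$. The old position has weight at least $3/4$, and $v_1$ has weight at least $\delta/16$. So (5) gives depth at least $\frac34\cdot\frac{\delta}{16}\cdot\frac1{81}$.

*(b) A small robot that sees a robot at $q$, possibly itself, ends the round at depth at least $\frac\delta3\operatorname{dep}(q)$.* In every direction, the centroid of a planar convex set is at least a third of the width away from both supporting lines [6, Theorem 8]. Hence the centroid equals $\frac13q+\frac23q'$ for some $q'$ in the local convex hull. The claim follows by concavity.

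**Rounds with a large robot.** Suppose that a small robot does not see everybody. By connectivity, one of its neighbors sees a robot that it does not see. These two are more than $0.725$ apart, so that neighbor is large.

Consequently, if some robot is large in round $t$, then every robot is large or has a large neighbor. By (a), and since neighbors remain neighbors, every robot sees a robot of depth at least $\delta/1728$ in round $t+1$. By (a) and (b), all robots have depth at least $\delta^2/5184$ after that round. So the squared radius of the smallest enclosing circle drops by this amount within two rounds. It starts at most at $\Delta^2$ and never grows. Hence there are $O(\Delta^2/\delta^2+1)$ rounds with a large robot.

**Rounds without a large robot.** In such a round, all robots see each other and aim at the same centroid. If the diameter is $\ell>0$, each robot covers at least the fraction $\xi=\min(1,\delta/\ell)$ of its way. The new positions lie in a copy of the convex hull scaled by $1-\xi$. So the diameter, which is at most $1$, drops by $\delta$ or to $0$. At most $1/\delta+1$ such rounds occur before the robots have gathered. ∎

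### C.3 Proof of Theorem 12

Fix $U/2<w_1<w_2<1$, and let $n$ be large. Suppose that some regular $n$-gon with $w\in[w_1,w_2]$ has gain $c\ge2$. This polygon is connected. Put $\delta=2h$.

Activate a single robot. By invariance it moves straight towards its base, so we can stop it at its mirror image in the base. There it sees the same two robots and no others, since $2w_1-2h>U$. Its wedge is congruent to the old one. Activate it again and stop it at its original position. Treating the robots in cyclic order gives a fair execution whose diameter always exceeds $U$, a contradiction.

Hence $c<2$ on all these polygons. Lemma 2 gives an execution of $\Omega(n^2)$ rounds in which all robots are always active and complete their moves. Each of these rounds is an epoch. ∎
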